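\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Leb}{Leb}

\title{Multistability Pins the Tail Index of Gaussian Noise Injections\\
and Biases SGD Down to Doubly Exponentially Small Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
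Gaussian noise injections (GNIs) are believed to bias stochastic gradient descent (SGD) by making its gradient noise skewed and heavy-tailed. We prove that this happens, in an extreme form, in networks that store information in attractors. Take a recurrent network of any width with a Lyapunov function, hyperbolic fixed points and at least two stable states. Under additive injections of small variance $\sigma^2$, the tail index $\alpha$ of its backpropagated gradient satisfies $|\alpha-1|\le e^{-c/\sigma^2}$. The upper bound also holds for periodic and chaotic attractors. For cooperative networks with one saddle, $\alpha-1$ is asymptotic to the rate of forgetting divided by the saddle's expansion rate, and in one dimension we compute the limiting skewness as well. We then show that SGD follows an explicit vector field that ignores how the weights affect which state is stored. This persists for step-sizes as small as $\exp(-e^{c/\sigma^2})$, and the doubly exponential scale is sharp. Symmetrising the noise removes the bias. In an example with exactly unbiased gradients, SGD with a vanishing step-size multiplies the loss by an arbitrarily large factor.
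\end{abstract}

\section{Introduction}

Adding Gaussian noise to the activations of a network changes training in two ways (Wei et al., 2020; Camuto et al., 2020). The \emph{explicit} effect replaces the loss by its average $f$ over the injections. The \emph{implicit} effect is the randomness that remains in each gradient. Camuto et al.\ (2021) argued that this randomness is skewed and heavy-tailed, modelled it by asymmetric $\alpha$-stable noise, and proposed that it keeps SGD away from the minima of $f$. In their simulations, as in those of Dybiec et al.\ (2007), the displacement is most severe when the noise is skewed and $\alpha$ is near one.

That work leaves its two main questions open. First, its bounds on the gradient noise are sub-Weibull, so at fixed depth all moments are finite, and the stable parameters have to be fitted. Which property of a network determines them? Second, its estimate of the bias is an upper bound for a surrogate process. Does the real algorithm have a bias of order one at small step-sizes, and is asymmetry the cause?

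We answer both questions for networks whose layer is applied recurrently, a standard setting for noise injections (Dieng et al., 2018; Lim et al., 2021). The deciding property is \emph{multistability}, the presence of more than one attractor. The boundary between two basins contains unstable states. A noisy forward pass lingers for $k$ steps near a saddle with multiplier $e^\lambda$ with probability of order $e^{-\lambda k}$, and the backward pass is then amplified by $e^{\lambda k}$. The value of $\lambda$ cancels, which suggests a tail of order $1/x$ for every such network. Our results make this precise.

\begin{itemize}
\item In every dimension, multistability forces $\alpha\le1+e^{-c/\sigma^2}$. For hyperbolic associative memories the matching lower bound holds (Theorem~\ref{thm:pin}). Thus $\alpha\to1$ on whole open sets of weights, without any tuning.
\item For cooperative networks we determine $\alpha-1$ from the rate at which the network forgets (Theorem~\ref{thm:gap}). In one dimension we also find the limiting skewness (Theorem~\ref{thm:skew}).
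\item SGD follows an explicit field other than $\nabla f$, down to doubly exponentially small step-sizes (Theorem~\ref{thm:bias}). This scale is sharp, and the bias is due to asymmetry (Theorem~\ref{thm:cure}). It can make unbiased SGD climb the loss (Corollary~\ref{cor:climb}).
\end{itemize}

Products of random matrices are a classical source of power laws (Kesten, 1973; Goldie, 1991). They explain heavy tails in the \emph{iterates} of SGD, with an index that depends on the step-size (G\"urb\"uzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). The new point here is that the geometry of the dynamics fixes the index of the \emph{gradient} at the threshold of integrability, and that this changes the small-step limit of training.

\section{Background}

\textbf{Stable Distributions.}
Let $X_1,X_2,\dots$ be i.i.d.\ with $x^\alpha\Pp(\pm X_1>x)\to c_\pm$, where $1<\alpha<2$ and $c_++c_->0$. Then $M^{-1/\alpha}\sum_{i\le M}(X_i-\E X_i)$ converges in law to a centred $\alpha$-stable distribution with skewness $\theta=(c_+-c_-)/(c_++c_-)$ (Gnedenko and Kolmogorov, 1954). Such laws were proposed for gradient noise by \c{S}im\c{s}ekli et al.\ (2019). Livi (2025) assumes them in a study of recurrent networks.

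\textbf{Gaussian Noise Injections in Recurrent Networks.}
A layer $F=F_w:\R^n\to\R^n$ with weights $w\in\R^d$ is applied repeatedly, and its output is noised each time:
\begin{equation}\label{eq:net}
h_{t+1}=F_w(h_t)+\sigma\eps_{t+1},\qquad \eps_t\ \text{i.i.d.}\ \mathcal N(0,I_n),\quad 0<\sigma\le1 .
\end{equation}
The input is held fixed and absorbed in $F$, as in an equilibrium network (Bai et al., 2019). The label is absorbed in a loss $\ell:\R^n\to\R$. We write $DF$ for the Jacobian in $h$. The following is assumed throughout.

\begin{assumption}\label{as:reg}
The maps $(w,h)\mapsto F_w(h)$ and $\ell$ are $C^1$. Locally uniformly in $w$, the functions $F_w$ and $DF_w$ are bounded, and $\partial_wF_w$ and $\nabla\ell$ grow at most polynomially in $h$. The weights include a bias $b\in\R^n$ with $\partial_bF_w=I_n$.
\end{assumption}

Let $P$ be the transition kernel of \eqref{eq:net} and put $\Delta_k=\sup_{h,h'}\|P^k(h,\cdot)-P^k(h',\cdot)\|_{\mathrm{TV}}$. This sequence is submultiplicative, and $\Delta_1\le1-e^{-C/\sigma^2}$ because $F$ is bounded. So there is a unique stationary law, and the \emph{forgetting rate}
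\[
\gamma=-\lim_{k\to\infty}k^{-1}\log\Delta_k
\]
is positive. Let $(h_t)_{t\in\mathbb Z}$ be stationary. The marginalised loss is $f(w)=\E\,\ell(h_0)$, and it is $C^1$ by Lemma~\ref{lem:grad}. Set $A_t=DF(h_t)$, $J_0=I_n$ and $J_k=A_{-1}\cdots A_{-k}$. Backpropagation through the whole forward pass returns
\begin{equation}\label{eq:G}
G=\sum_{k\ge0}G_k,\qquad G_k=\nabla\ell(h_0)^\top J_k\,\partial_wF(h_{-k-1}).
\end{equation}

\begin{definition}
Backpropagation \emph{converges} if $\sum_kJ_k$ and $\sum_kG_k$ converge absolutely almost surely. In that case the \emph{tail index} is $\alpha=\sup\{s\ge0:\E|G|^s<\infty\}$.
\end{definition}

\textbf{Gradients of Systems with Memory.}
Bengio et al.\ (1994) showed that robust storage in an attractor makes gradients vanish. Pascanu et al.\ (2013) attributed exploding gradients to basin boundaries, and Zucchet and Orvieto (2024) showed that sensitivity grows with memory length. Heavy-tailed derivatives of chaotic systems were described by Eyink et al.\ (2004) and Metz et al.\ (2021). Suh et al.\ (2022) showed that an unbiased pathwise gradient can look biased in finite samples near a discontinuity.

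The closest rigorous work is that of Assaraf et al.\ (2018) on the analogue of \eqref{eq:G} for reversible diffusions. They give sufficient conditions for finite moments and estimate the integrability exponent numerically in a double well. We determine the exponent from both sides, in all dimensions and without reversibility. The link between first moments of tangent vectors and slow relaxation is known for gradient diffusions; see T\u{a}nase-Nicola and Kurchan (2004).

\section{The Implicit Effect in Multistable Networks}

To bound $\alpha$ from above, we need the loss to see the whole state.

\begin{assumption}\label{as:nd}
The range of $F$ lies in no affine hyperplane, and the vectors $DF(h')^\top\nabla\ell(h)$, $h,h'\in\R^n$, span $\R^n$.
\end{assumption}

We use two descriptions of the noiseless dynamics. The first allows attractors of any kind.

\begin{assumption}\label{as:multi}
There are non-empty bounded open sets $O_1,O_2$ with disjoint closures and $F(\overline O_i)\subset O_i$. For every $x_0\in\R^n$ and $\delta>0$, some finite sequence $x_t=F(x_{t-1})+\xi_t$ with $\sum_t|\xi_t|^2<\delta$ ends in $O_1\cup O_2$.
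\end{assumption}

\begin{assumption}\label{as:hyp}
There is a continuous $U:\R^n\to\R$ with $U(F(h))<U(h)$ whenever $F(h)\ne h$. The map $F$ has finitely many fixed points, and at none of them does $DF$ have an eigenvalue of modulus one.
\end{assumption}

A fixed point is a \emph{sink} if $DF$ has spectral radius below one there, and is \emph{unstable} otherwise. Appendix~\ref{app:assumptions} checks the assumptions for Hopfield-type $\tanh$ networks.

\textbf{Tails of the Gradient Noise.}
Our first theorem fixes the tail index up to an exponentially small error.

\begin{theorem}\label{thm:pin}
Let Assumption~\ref{as:nd} hold. In each case below there is $c>0$ such that the conclusion holds for all sufficiently small $\sigma$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:multi}, either backpropagation fails to converge or $\alpha\le1+e^{-c/\sigma^2}$.
\item[(ii)] Under Assumption~\ref{as:hyp} with at least two sinks, backpropagation converges and
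\[
|\alpha-1|\le e^{-c/\sigma^2}.
\]
\end{enumerate}
\end{theorem}

The forward pass is a bounded vector plus a small Gaussian, yet the gradient has infinite variance however weak the injections are.

Whether the gradient has a mean depends on the sign of $\alpha-1$. Call the network \emph{cooperative} if all entries of $DF(h)$ are non-negative for all $h$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the least and greatest logarithm of the spectral radius of $DF$ over the unstable fixed points.

\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:pin}(ii), let the network be cooperative. Then $\E|G|<\infty$ and $\E G=\nabla f$. As $\sigma\to0$,
\[
(1-o(1))\frac{\gamma}{\lambda_{\max}}\le\alpha-1\le(1+o(1))\frac{\gamma}{\lambda_{\min}} .
\]
In particular, if there is one unstable fixed point, with exponent $\lambda$, then $\alpha-1\sim\gamma/\lambda$.
\end{theorem}

\textbf{Skewness of the Gradient Noise.}
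For a single bistable unit we can identify the skewness too. Let $G^b$ be the bias component of $G$.

\begin{theorem}\label{thm:skew}
Let $n=1$ and $F'>0$. Suppose $F$ has exactly three fixed points $z_-<z_0<z_+$, with $F'\ne1$ at each, and that $\ell$ is not constant on $[z_-,z_+]$. For small $\sigma$ the limits $c_\pm=\lim_{x\to\infty}x^\alpha\Pp(\pm G^b>x)$ exist and $0<c_++c_-<\infty$. As $\sigma\to0$,
\[
\alpha-1\sim\frac{\gamma}{\log F'(z_0)},\qquad
\theta=\frac{c_+-c_-}{c_++c_-}\longrightarrow\frac{\ell(z_+)-\ell(z_-)}{\int_{z_-}^{z_+}|\ell'(h)|\,dh}.
\]
\end{theorem}

The existence of $c_\pm$ is a result of Kesten--Goldie type; compare Roitershtein (2007). The two asymptotic formulas are the new content. They show that averages of gradients have an asymmetric stable limit whenever the loss prefers one stored state to the other. If $\ell$ is monotone between the two states, the skewness tends to $\pm1$.

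\section{The Dynamics of SGD with GNIs}

We study the algorithm itself, with $M$ injection samples per step:
\begin{equation}\label{eq:sgd}
w_{j+1}=w_j-\frac\eta M\sum_{i=1}^MG^{(j,i)} .
\end{equation}
Given the past, each $G^{(j,i)}$ is computed by \eqref{eq:G} from a stationary forward pass at $w_j$. The $M$ passes may be coupled in any way, so antithetic sampling and averaging along one trajectory are included. Fix a compact set $\cW\subset\R^d$ containing $w_0$, and let $k_*$ be the first index with $w_{k_*}\notin\cW$.

\begin{definition}
Let $\eta$ and $M$ depend on $\sigma$. SGD \emph{follows} the vector fields $u_\sigma$ if, for every $T>0$,
\[
\max_{k\le\min(T/\eta,\,k_*)}\Big|w_k-w_0+\eta\sum_{j<k}u_\sigma(w_j)\Big|\longrightarrow0\quad\text{in probability as }\sigma\to0 .
\]
\end{definition}

\textbf{The Implicit Bias.}
At fixed depth, small-step SGD follows $\nabla f$; see Shalova et al.\ (2024) for the finer dynamics in that case. Multistability changes the leading order. Under Assumption~\ref{as:hyp}, the sinks $z_i(w)$ are locally $C^1$ functions of $w$. Let $\pi_i(w)$ be the stationary probability that $z_i(w)$ is the sink nearest to $h_0$, and define
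\begin{equation}
v_\sigma(w)=\sum_i\pi_i(w)\,\nabla_w\big[\ell(z_i(w))\big].
\end{equation}

\begin{theorem}\label{thm:bias}
Let Assumption~\ref{as:hyp} hold at every $w\in\cW$. Then $f=\sum_i\pi_i\,\ell(z_i)+o(1)$ uniformly on $\cW$ as $\sigma\to0$. Moreover, there is $c>0$ such that SGD follows $v_\sigma$ whenever
\begin{equation}\label{eq:range}
\eta\to0\qquad\text{and}\qquad M/\eta\le\exp\big(e^{c/\sigma^2}\big).
\end{equation}
\end{theorem}

The field $v_\sigma$ differentiates only the second factor in $\sum_i\pi_i\,\ell(z_i)$. So SGD improves each stored state, but ignores how the weights change the probability of storing it. The next theorem gives two ways to recover the true gradient.

\begin{theorem}\label{thm:cure}
There is $C>0$ such that SGD follows $\nabla f$ in each of the following cases.
\begin{enumerate}
\item[(i)] The hypotheses of Theorem~\ref{thm:bias} hold, including \eqref{eq:range}, $\eta\le e^{-C/\sigma^2}$, and each $G^{(j,i)}$ is replaced by $\nabla f(w_j)\pm(G^{(j,i)}-\nabla f(w_j))$ with an independent fair sign.
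\item[(ii)] The network is cooperative at every $w\in\cW$, and $\eta\le\exp(-e^{C/\sigma^2})$.
\end{enumerate}
\end{theorem}

Case (i) uses $\nabla f$, so it is a comparison and not an algorithm. It keeps the magnitude of every noise sample and removes only the asymmetry, which isolates asymmetry as the cause of the bias. Case (ii) shows that the doubly exponential scale in \eqref{eq:range} is the right one.

\begin{remark}
For a finite dataset, each example has its own $F$ and $\ell$, and $G$ is a finite mixture. Its tail index is the least of the individual indices. If every example satisfies Assumption~\ref{as:hyp}, the proof of Theorem~\ref{thm:bias} applies with $v_\sigma$ averaged over the examples.
\end{remark}

\subsection{An Example in Which SGD Climbs the Loss}

Take $F_b(h)=\tanh(2h)+b$ and $\ell(h)=(h-y)^2$, and train $b$. Let $z\approx0.9575$ be the positive solution of $z=\tanh2z$, and fix $0<y<z$. For $|b|\le1/4$ there are two sinks $z_\pm(b)$ and one unstable fixed point. The network is cooperative, so every gradient in \eqref{eq:sgd} is integrable and exactly unbiased.

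\begin{corollary}\label{cor:climb}
Start from $b_0\in(0,1/5]$ and assume \eqref{eq:range}. As $\sigma\to0$, the initial loss $f(b_0)$ tends to $(z_+(b_0)-y)^2$. There is $T_0$ such that, for all $T_2>T_1\ge T_0$,
\[
\frac{\eta}{T_2-T_1}\sum_{T_1\le j\eta<T_2}f(b_j)\longrightarrow z^2-y^2\quad\text{in probability}.
\]
\end{corollary}

As $b_0\downarrow0$, the ratio of final to initial loss tends to $(z+y)/(z-y)$. This is about $32$ for $y=0.9$, and it is unbounded as $y\uparrow z$. Gradient flow on $f$, which has the explicit effect alone, never increases the loss.

\section{Conclusion}

In a multistable network, additive Gaussian injections produce gradient noise at the threshold of integrability. The part of the gradient that decides what the network stores is carried by events too rare for SGD to encounter. The resulting bias is of order one, and neither small steps nor extra samples remove it until they reach a doubly exponential scale. This confirms the mechanism proposed by Camuto et al.\ (2021) for a broad class of networks.

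The results are asymptotic in $\sigma$, with constants that depend on the network. They concern bounded layers with fixed inputs, run to stationarity, and so they do not conflict with moment bounds at fixed depth. We leave open the limit of $\alpha$ for fractal basin boundaries, where Theorem~\ref{thm:pin} gives only an upper bound.

\section*{References}
{\small
Assaraf, R., Jourdain, B., Leli\`evre, T., and Roux, R. (2018). Computation of sensitivities for the invariant measure of a parameter dependent diffusion. \emph{Stoch. PDE: Anal. Comp.} 6. arXiv:1509.01348.

Bai, S., Kolter, J. Z., and Koltun, V. (2019). Deep equilibrium models. \emph{NeurIPS}.

Bengio, Y., Simard, P., and Frasconi, P. (1994). Learning long-term dependencies with gradient descent is difficult. \emph{IEEE Trans. Neural Networks} 5.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.

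Bowen, R. and Ruelle, D. (1975). The ergodic theory of Axiom A flows. \emph{Invent. Math.} 29.

Camuto, A., Willetts, M., \c{S}im\c{s}ekli, U., Roberts, S., and Holmes, C. (2020). Explicit regularisation in Gaussian noise injections. \emph{NeurIPS}.

Camuto, A., Wang, X., Zhu, L., G\"urb\"uzbalaban, M., Holmes, C., and \c{S}im\c{s}ekli, U. (2021). Asymmetric heavy tails and implicit bias in Gaussian noise injections. \emph{ICML}. arXiv:2102.07006.

Dieng, A. B., Ranganath, R., Altosaar, J., and Blei, D. M. (2018). Noisin: unbiased regularization for recurrent neural networks. \emph{ICML}.

Dybiec, B., Gudowska-Nowak, E., and Sokolov, I. M. (2007). Stationary states in Langevin dynamics under asymmetric L\'evy noises. \emph{Phys. Rev. E} 76.

Eyink, G. L., Haine, T. W. N., and Lea, D. J. (2004). Ruelle's linear response formula, ensemble adjoint schemes and L\'evy flights. \emph{Nonlinearity} 17.

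Gnedenko, B. V. and Kolmogorov, A. N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1.

G\"urb\"uzbalaban, M., \c{S}im\c{s}ekli, U., and Zhu, L. (2021). The heavy-tail phenomenon in SGD. \emph{ICML}.

Hodgkinson, L. and Mahoney, M. W. (2021). Multiplicative noise and heavy tails in stochastic optimization. \emph{ICML}.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131.

Kifer, Y. (1981). The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.} 40.

Korevaar, J. (2004). \emph{Tauberian Theory}. Springer.

Krein, M. G. and Rutman, M. A. (1948). Linear operators leaving invariant a cone in a Banach space. \emph{Uspekhi Mat. Nauk} 3.

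Lim, S. H., Erichson, N. B., Hodgkinson, L., and Mahoney, M. W. (2021). Noisy recurrent neural networks. \emph{NeurIPS}.

Livi, L. (2025). Learnability window in gated recurrent neural networks. arXiv:2512.05790.

Marcus, C. M. and Westervelt, R. M. (1989). Dynamics of iterated-map neural networks. \emph{Phys. Rev. A} 40.

Metz, L., Freeman, C. D., Schoenholz, S. S., and Kachman, T. (2021). Gradients are not all you need. arXiv:2111.05803.

Pascanu, R., Mikolov, T., and Bengio, Y. (2013). On the difficulty of training recurrent neural networks. \emph{ICML}.

Roitershtein, A. (2007). One-dimensional linear recursions with Markov-dependent coefficients. \emph{Ann. Appl. Probab.} 17.

Shalova, A., Schlichting, A., and Peletier, M. (2024). Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.

Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4.

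\c{S}im\c{s}ekli, U., Sagun, L., and G\"urb\"uzbalaban, M. (2019). A tail-index analysis of stochastic gradient noise in deep neural networks. \emph{ICML}.

Suh, H. J. T., Simchowitz, M., Zhang, K., and Tedrake, R. (2022). Do differentiable simulators give better policy gradients? \emph{ICML}.

T\u{a}nase-Nicola, S. and Kurchan, J. (2004). Metastable states, transitions, basins and borders at finite temperatures. \emph{J. Stat. Phys.} 116.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

Wei, C., Kakade, S., and Ma, T. (2020). The implicit and explicit regularization effects of dropout. \emph{ICML}.

Zucchet, N. and Orvieto, A. (2024). Recurrent neural networks: vanishing and exploding gradients are not the end of the story. arXiv:2405.21064.
}

\newpage
\appendix
\begin{center}{\Large Supplementary Document}\end{center}

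Appendix~\ref{app:assumptions} gives networks that satisfy the assumptions. Appendix~\ref{app:proofs} contains the proofs, in the order of the statements.

\section{Overview of the Assumptions}\label{app:assumptions}

\textbf{Assumption~\ref{as:multi}.} Its second sentence holds whenever the points whose orbits enter $O_1\cup O_2$ are dense, since one small perturbation then suffices. Nothing is assumed about the dynamics inside $O_1$ and $O_2$ or on the basin boundary.

\textbf{Assumptions~\ref{as:nd} and \ref{as:hyp}.} Let $F(h)=\tanh(Wh)+b$ with $W$ symmetric and positive definite. Following the Lyapunov argument of Marcus and Westervelt (1989), put
\[
U(h)=\tfrac12(h-b)^\top W(h-b)-\textstyle\sum_i\log\cosh\big((Wh)_i\big).
\]
Then $\nabla U(h)=W(h-F(h))$ and $\nabla^2U\preceq W$, so
\[
U(F(h))\le U(h)-\tfrac12(F(h)-h)^\top W(F(h)-h).
\]
Also $DF(h)=\Gamma W$ with $\Gamma$ positive and diagonal, so its eigenvalues are positive. Hence all fixed points are hyperbolic exactly when $b$ is a regular value of $h\mapsto h-\tanh(Wh)$. By Sard's theorem this holds for almost every $b$. The fixed points are then isolated and bounded, so they are finite in number.

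Let $\ell(h)=(a\cdot h-y)^2$, where $a$ has no zero entry. The range of $F$ is open, and the vectors $W\Gamma a$ span $\R^n$, so Assumption~\ref{as:nd} holds. For $W$ near $2I_n$ and $b$ near $0$ there are $2^n$ sinks. The network is cooperative if $W$ has non-negative entries.

\section{Postponed Proofs}\label{app:proofs}

\subsection{Preliminaries}

Constants $c,C>0$ may change from line to line. They do not depend on $\sigma$, except in the proof of Lemma~\ref{lem:converse}. Let $L\ge e$ bound $\|DF\|$, let $g_\sigma$ be the density of $\sigma\eps_1$, and let $\cF_t$ be generated by $(h_u)_{u\le t}$. Write $\Phi_k$ for the random map $h_0\mapsto h_k$, and set
\[
m_k(s)=\sup_h\E\|D\Phi_k(h)\|^s,\qquad\Lambda(s)=\lim_{k\to\infty}k^{-1}\log m_k(s).
\]
The limit exists by submultiplicativity, and $\Lambda$ is convex by H\"older's inequality. For some $q$,
\begin{equation}\label{eq:weights}
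|G_k|\le C(1+|\eps_0|)^q\,\|J_k\|\,(1+|h_{-k-1}|)^q .
\end{equation}
The first factor is independent of $\cF_{-1}$, and the last has bounded moments of every order. Conditioning on $\cF_{-k}$ when $k\ge1$, we get
\begin{equation}\label{eq:Gk}
\E|G_k|^s\le C\,m_k(s),\qquad k\ge0,\quad 0<s\le2 .
\end{equation}
For bounded $\varphi$ we have $P\varphi=(g_\sigma*\varphi)\circ F$, and
\begin{equation}\label{eq:smooth}
|\nabla(g_\sigma*\varphi)|\le\sigma^{-1}\osc\varphi,\qquad\osc P^k\varphi\le\Delta_k\osc\varphi .
\end{equation}

\begin{lemma}\label{lem:grad}
The function $f$ is $C^1$, with $\nabla f=\sum_k\E G_k$. Locally uniformly in $w$, $|\nabla f|\le e^{C/\sigma^2}$.
\end{lemma}

\begin{proof}
By the Markov property,
\[
\E G_k=\E\big[\nabla(g_\sigma*P^k\ell)(F(h_0))^\top\partial_wF(h_0)\big].
\]
Since $P\ell$ is bounded, \eqref{eq:smooth} gives $|\E G_k|\le C\sigma^{-1}\Delta_{k-1}$ for $k\ge1$. So the series converges locally uniformly and obeys the stated bound. Let $\Pi_w$ be the stationary law. Telescoping gives
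\[
\Pi_{w'}\varphi-\Pi_w\varphi=\sum_{k\ge0}\Pi_{w'}(P_{w'}-P_w)P_w^k\varphi .
\]
With bounded $\varphi$, this shows that $\Pi_w$ is continuous in total variation. These laws have locally uniform Gaussian tails. With $\varphi=\ell$ and $k\ge1$, the $k$th term is at most $C\sigma^{-1}\Delta_{k-1}|w'-w|$ in modulus. Each term has derivative $\E G_k$ at $w'=w$, and $\E G_k$ is continuous in $w$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pin}}

We need four lemmas. The first is a volume estimate in the spirit of Bowen and Ruelle (1975); see also Kifer (1981). It matters that the bound on the integral in (b) does not grow with $t$.

\begin{lemma}\label{lem:local}
Let $z$ be a hyperbolic fixed point of $F_w$, let $r$ be the spectral radius of $DF_w(z)$, and let $0<\delta<|r-1|$. There are arbitrarily small convex open neighbourhoods $B_z$ of $z$ with the following property. For $w'$ near $w$ and any $\xi_1,\xi_2,\dots\in\R^n$, put
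\[
\phi_t=(F_{w'}+\xi_t)\circ\dots\circ(F_{w'}+\xi_1),\qquad
V_t=\{h:\ h,\phi_1(h),\dots,\phi_t(h)\in B_z\}.
\]
Then, with $C$ independent of $t$, $w'$ and $(\xi_j)$:
\begin{enumerate}
\item[(a)] $\|D\phi_t\|\le C(r+\delta)^t$ on $V_t$. If $r<1$, then $B_z$ is a ball about $z$ for a norm in which $F_{w'}$ contracts distances on $B_z$ by the factor $r+\delta$.
\item[(b)] If $r>1$, then $\int_{V_t}\|D\phi_t\|\,dh\le C$ and $\Leb(V_t)\le C(r-\delta)^{-t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use a norm in which $\|DF_w(z)\|<r+\delta$, and let $B_z$ be a small ball.

For (b), use coordinates $(u,v)$ along the unstable and stable subspaces of $DF_w(z)=\mathrm{diag}(A^u,A^s)$. Choose Euclidean norms with $|A^uu|\ge\mu|u|$ and $|A^sv|\le|v|/\mu$ for some $\mu>1$. Fix $\delta'>0$ with $\mu-\delta'>1>\mu^{-1}+\delta'$. If $B_z$ and $|w'-w|$ are small, every average of Jacobians over $B_z$ maps $(u,v)$ to
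\[
(A^uu+e_1,\ A^sv+e_2),\qquad|e_1|,|e_2|\le\delta'\max(|u|,|v|).
\]
Such a matrix preserves the cone $\{|v|\le|u|\}$. It does not decrease $|u|$ for vectors in the cone, and does not increase $|v|$ for vectors outside it.

Fix $v$, and let $\Psi(u)$ be the unstable component of $\phi_t(u,v)$ on the corresponding slice of $V_t$. By convexity of $B_z$, the difference of two orbits evolves by matrices of the above kind. Hence $\Psi$ is injective. Each $D\phi_j$ maps the unstable subspace to a graph inside the cone, so $D\Psi$ is a product of $t$ matrices, each within $\delta'$ of $A^u$. All its singular values are therefore at least one. Since $|\det A^u|\ge r$, for small $\delta'$ we obtain
\[
|\det D\Psi|\ge\max\big(\|D\Psi\|,\ (r-\delta)^t\big).
\]
The image of $\Psi$ lies in the projection of $B_z$, so $\int|\det D\Psi|\,du\le C$. Integrating over $v$ proves (b), once we know that $\|D\phi_t\|\le C\|D\Psi\|$.

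To see this, note that the cone condition gives $|D\phi_t(u,0)|\le2\|D\Psi\||u|$. Given a tangent vector $v\ne0$, choose $u$ so that the unstable component of $D\phi_t(u,v)$ vanishes. Then neither $(u,v)$ nor any of its images up to time $t$ is a non-zero vector of the cone. So $|u|<|v|$ and $|D\phi_t(u,v)|\le|v|$. It follows that $|D\phi_t(0,v)|\le3\|D\Psi\||v|$.
\end{proof}

Under Assumption~\ref{as:hyp}, fix one such $B_z$ for each fixed point. Take them so small that $\overline B_z\cup F(\overline B_z)$ misses $\overline B_{z'}$ for $z'\ne z$. Let $\cK$ be a closed ball containing the unit neighbourhood of the range of $F_{w'}$ for all $w'$ near $w$.

\begin{lemma}\label{lem:itinerary}
Under Assumption~\ref{as:hyp} there are $\varrho\in(0,1/2)$ and $N$ with the following property. Any sequence in $\cK$ with $|x_{t+1}-F(x_t)|\le2\varrho$ has at most $N$ terms outside $\bigcup_zB_z$. It never moves between two different $B_z$ in one step, and never leaves $B_z$ if $z$ is a sink.
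\end{lemma}

\begin{proof}
The last two claims hold for small $\varrho$ by the choice of the $B_z$. Choose $a>0$ with $U-U\circ F\ge4a$ on $\cK\setminus\bigcup B_z$. Choose open sets $z\in B'_z\subset B_z$ on which $U$ oscillates by at most $a$. Let $a'\in(0,a]$ be a lower bound for $U-U\circ F$ on $\cK\setminus\bigcup B'_z$. Take $\varrho$ so small that $U$ varies by at most $a'$ over distances $2\varrho$ in $\cK$.

The increment $U(x_{t+1})-U(x_t)$ is then always at most $a$. It is at most $0$ if $x_t\notin\bigcup B_z'$, and at most $-3a$ if $x_t\notin\bigcup B_z$. Consider a maximal run of terms in one $B_z$. Comparing its first and last visits to $B'_z$, if there are any, shows that $U$ rises by at most $2a$ over the run, including the step out. If $j$ terms lie outside $\bigcup B_z$, there are at most $j+1$ runs. Hence $3aj-2a(j+1)\le\osc_\cK U$, which bounds $j$.
\end{proof}

Call $\eps_t$ \emph{large} if $\sigma|\eps_t|>\varrho$. This has probability $p\le e^{-c/\sigma^2}$ for small $\sigma$. For $w'$ near $w$ we have $|F_{w'}-F_w|\le\varrho$ on $\cK$. So Lemma~\ref{lem:itinerary} applies to any stretch $h_1,h_2,\dots$ at $w'$ without large injections, and the estimates below are locally uniform in the weights.

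\begin{lemma}\label{lem:moments}
Let Assumption~\ref{as:hyp} hold. Suppose $s\in(0,2]$ and $\beta\in[-1,1]$ satisfy $\int_{V_t}\|D\phi_t\|^s\le C_0e^{\beta t}$ at every fixed point, for all $t$ and $(\xi_j)$. There are $c,C$, independent of $s$ and $\beta$, such that for small $\sigma$
\[
m_k(s)\le C(\sigma\kappa)^{-C}e^{(\beta+\kappa)k}\qquad\text{for all }k\ge0\text{ and }\kappa\in[e^{-c/\sigma^2},1].
\]
Moreover, let $B$ be the union of the $B_z$ over the sinks. From any starting point, for $k\ge1$,
\begin{equation}\label{eq:linger}
\Pp(h_k\notin B,\text{ and none of }\eps_1,\dots,\eps_k\text{ is large})\le C(k/\sigma)^Ce^{-ck}.
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge1$, let $a_k$ be the supremum over starting points of
\[
\E\big[\|A_{k-1}\cdots A_0\|^s;\ \text{none of }\eps_1,\dots,\eps_{k-1}\text{ is large}\big].
\]
On this event, the times $0,\dots,k-1$ split into at most $N+1$ single times and at most $N+1$ runs, each spent in one $B_z$. There are at most $Ck^N$ such itineraries. Fix one, and bound the norm of the product by the product of the norms over its pieces.

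A single time contributes at most $L^2$. Consider a run $j,\dots,j+t$, where $j\ge1$. Given $\cF_{j-1}$, the state $h_j$ has density at most $\sigma^{-n}$ and is independent of later injections. So
\[
\E\big[\|A_{j+t}\cdots A_j\|^s\,\mathbf 1\{h_j,\dots,h_{j+t}\in B_z\}\mid\cF_{j-1}\big]\le L^2\sigma^{-n}C_0e^{\beta t}.
\]
Conditioning from the last piece backwards gives $a_k\le C(k/\sigma)^Ce^{\beta k}$. The same argument proves \eqref{eq:linger}. On that event all runs are at unstable points, and each contributes at most $\sigma^{-n}\sup\Leb(V_t)\le C\sigma^{-n}e^{-ct}$.

Now cut a general path at its large injections. The Markov property gives
\[
m_k(s)\le\sum_{j\ge1}p^{j-1}\sum_{k_1+\dots+k_j=k}a_{k_1}\cdots a_{k_j}.
\]
Put $\hat a=\sum_{k\ge1}a_ke^{-(\beta+\kappa)k}\le C(\sigma\kappa)^{-C}$. If $\kappa\ge e^{-c/\sigma^2}$ with $c$ small, then $p\hat a\le1/2$ for small $\sigma$. Thus $m_k(s)e^{-(\beta+\kappa)k}\le\sum_jp^{j-1}\hat a^j\le2\hat a$.
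\end{proof}

By Lemma~\ref{lem:local} and H\"older's inequality, there is $c_0\in(0,1)$ such that $\beta=-c_0(1-s)$ is admissible for all $s\in[1/2,1]$, with one $C_0$. Take $\kappa=1/k$ when $s=1$, and $\kappa=c_0(1-s)/2$ otherwise. For small $\sigma$ we get
\begin{align}
m_k(1)&\le C(k/\sigma)^C\quad\text{for }1\le k\le e^{c/\sigma^2},\label{eq:m1}\\
m_k(1/2)&\le C\sigma^{-C}e^{-ck}\quad\text{for all }k,\label{eq:mhalf}\\
\Lambda(1-e^{-c/\sigma^2})&<0.\label{eq:neg}
\end{align}
Taking $k=\lceil\sigma^{-2}\rceil$ in \eqref{eq:linger} shows that, in stationarity,
\begin{equation}\label{eq:occ}
\Pp(h_0\notin B)\le e^{-c/\sigma^2}.
\end{equation}

The last lemma rules out cancellations between the terms of \eqref{eq:G}.

\begin{lemma}\label{lem:converse}
Let Assumption~\ref{as:nd} hold and let backpropagation converge. If $\E|G^b|^s<\infty$ for some $s\in[1,2]$, then $\sup_km_k(s)<\infty$.
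\end{lemma}

\begin{proof}
Let $S_t=\sum_{k\ge0}A_{t-1}\cdots A_{t-k}$. It is $\cF_{t-1}$-measurable, $S_t=I_n+A_{t-1}S_{t-1}$, and $G^b=\nabla\ell(h_0)^\top S_0$. Given $\cF_{t-1}$, the density of $h_t$ is bounded above, and is bounded below on each compact set, by positive deterministic constants. So the law of $(h_t,S_t)$ is equivalent to $\Leb\otimes\mathrm{Law}(S_0)$. Also, for $|h|\le R$, the law of $S_t$ given $h_t=h$ dominates $c_R\,\mathrm{Law}(S_0)$.

\emph{Step 1: $S_0$ is non-degenerate.} Let $E$ be the subspace of vectors $v$ for which $S_0^\top v$ is almost surely constant, and call that constant $\Theta v$. Let $v\in E$. The recursion and the equivalence of laws show that $DF(h)^\top v\in E$ and
\[
\Theta\big(v-DF(h)^\top v\big)=v
\]
for almost every $h$, and hence for all $h$ by continuity. Thus $E\subset\Theta E$, so the linear map $\Theta$ is injective. It follows that $DF(h)^\top v$ does not depend on $h$. Then $v\cdot F$ is affine and bounded, hence constant, and $v=0$ by Assumption~\ref{as:nd}.

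Let $S'$ be an independent copy of $S_0$. The function $v\mapsto\E\min(1,|v^\top(S_0-S')|^s)$ is continuous and positive on the unit sphere. Hence $\E|a^\top+v^\top S_0|^s\ge c|v|^s$ for all $a,v\in\R^n$.

\emph{Step 2: isolating one product.} We have $S_0=\sum_{j<k}J_j+J_kS_{-k}$. Given $h_{-k},\dots,h_0$, the law of $S_{-k}$ depends only on $h_{-k}$. By Step 1,
\[
\E\big[|\nabla\ell(h_0)^\top J_k|^s;\ |h_{-k}|\le R\big]\le C_R\,\E|G^b|^s .
\]
For $k\ge2$, write $J_k=A_{-1}Q$, where $Q$ is $\cF_{-2}$-measurable. Given $\cF_{-2}$, the density of $(h_{-1},h_0)$ is bounded below on compact sets. The spanning condition and compactness of the unit sphere of matrices give
\[
\E\big[|\nabla\ell(h_0)^\top A_{-1}Q|^s\mid\cF_{-2}\big]\ge c\|Q\|^s .
\]
The stationary density is bounded below on $\{|h|\le R\}$. Therefore $\int_{|h|\le R}\E\|D\Phi_k(h)\|^s\,dh\le C_R$ for all $k$.

\emph{Step 3: passing to the supremum.} Conditioning on the first step gives
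\[
m_{k+1}(s)\le C_R+L^s\sup_h\Pp(|F(h)+\sigma\eps_1|>R)\,m_k(s).
\]
For large $R$, the coefficient of $m_k(s)$ is below $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pin}]
(i) Put $O=O_1\cup O_2$. Here we choose $\varrho$ so that the closed $\varrho$-neighbourhood of $F(\overline O_i)$ lies in $O_i$. Fix $c>0$ with $p=\Pp(\sigma|\eps_1|>\varrho)\le e^{-3c/\sigma^2}$ for small $\sigma$. Let $\Omega_k$ be the event that none of $\eps_1,\dots,\eps_k$ is large. On $\Omega_k$, a path that enters $O_i$ stays there up to time $k$.

Each $x\in\cK$ can be steered into $O$ by perturbations with $\sum|\xi_t|^2<c$, and this persists under small changes of $x$ and $(\xi_t)$. Take a finite subcover of $\cK$, and pad the sequences with small perturbations to a common length $N-1$. On $\{\sum|\xi_t|^2<c\}$, the density of the injections is at least $e^{-c/(2\sigma^2)}$ for small $\sigma$. From any point, the first step lands in $\cK$ with probability at least $1/2$. Hence $\Pp(\Phi_N(h)\in O)\ge e^{-c/\sigma^2}$ for all $h$ and small $\sigma$. By the Markov property,
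\begin{equation}\label{eq:undecided}
\sup_h\Pp\big(\Omega_k,\ \Phi_k(h)\notin O\big)\le\exp\big(-\lfloor k/N\rfloor e^{-c/\sigma^2}\big).
\end{equation}

Let $\varphi$ be smooth and compactly supported, with $\varphi=1$ on $O_1$ and $\varphi=0$ on $O_2$. Then $\nabla\varphi=0$ on $O$. Let $x(u)$, $0\le u\le1$, be a segment from a point of $O_2$ to a point of $O_1$. On $\Omega_k$,
\begin{equation}\label{eq:segment}
1=\varphi(\Phi_k(x(1)))-\varphi(\Phi_k(x(0)))\le C\int_0^1\|D\Phi_k(x(u))\|\,\mathbf 1\{\Phi_k(x(u))\notin O\}\,du .
\end{equation}
Take expectations over $\Omega_k$, and apply H\"older's inequality and \eqref{eq:undecided} with $s=1+e^{-c/\sigma^2}$:
\[
(1-p)^k\le C\,m_k(s)^{1/s}\exp\big(-\tfrac12\lfloor k/N\rfloor e^{-2c/\sigma^2}\big).
\]
Since $p\le e^{-3c/\sigma^2}$, this forces $m_k(s)\to\infty$ when $\sigma$ is small. If backpropagation converges, Lemma~\ref{lem:converse} gives $\E|G|^s=\infty$.

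(ii) Let $s=1-e^{-c/\sigma^2}$ be as in \eqref{eq:neg}. By \eqref{eq:Gk}, both $\sum_k\E\|J_k\|^s$ and $\sum_k\E|G_k|^s$ are finite. As $s<1$, backpropagation converges and $\alpha\ge s$.

For the upper bound we verify Assumption~\ref{as:multi}. Let $O_1$ be the neighbourhood of one sink and let $O_2=B\setminus O_1$. Take $k=\lceil\sigma^{-1/2}\rceil$ and any starting point. By \eqref{eq:linger}, for small $\sigma$ there is a positive probability that $h_k\in B$ and $\sigma|\eps_t|\le\sigma^{1/2}$ for all $t\le k$. Such a path has $\sum|\sigma\eps_t|^2\le k\sigma$, which tends to zero. Now apply (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{lemma}\label{lem:coop}
For a cooperative network, $m_k(1)\le C\sigma^{-1}\Delta_{k-2}$ for $k\ge2$, and $\Lambda(1)=-\gamma$. In particular $\E|G|<\infty$ and $\E G=\nabla f$.
\end{lemma}

\begin{proof}
Let $\chi(h)$ be the sum of the coordinates of $h$. The norm of the non-negative matrix $D\Phi_k$ is at most the sum of its entries, so $\E\|D\Phi_k(h)\|\le\sum_j\partial_jP^k\chi(h)$. Since $P\chi=\chi\circ F$ is bounded, \eqref{eq:smooth} gives the first claim.

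Conversely, let $0\le\varphi\le1$. Then $P\varphi$ is $(L/\sigma)$-Lipschitz, so $P^{k+1}\varphi$ has Lipschitz constant at most $(L/\sigma)m_k(1)$. As $F$ is bounded, $\osc P^{k+2}\varphi\le C\sigma^{-1}m_k(1)$. Thus $\Delta_{k+2}\le C\sigma^{-1}m_k(1)$, and $\Lambda(1)=-\gamma<0$. The last claim follows from \eqref{eq:Gk} and Lemma~\ref{lem:grad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Every orbit of $F$ converges to a fixed point, and the basins of the sinks are open. Since $\R^n$ is connected, there is an unstable fixed point. By \eqref{eq:segment}, $\Lambda(1)\ge\log(1-p)$, so $\gamma\to0$.

Fix a small $t_0>0$. At an unstable fixed point, Lemma~\ref{lem:local} and H\"older's inequality give
\[
\int_{V_t}\|D\phi_t\|^{1+t_0}\le C(r+\delta)^{t_0t},\qquad\int_{V_t}\|D\phi_t\|^{1-t_0}\le C(r-\delta)^{-t_0t}.
\]
At a sink, both integrals are at most $Ce^{-t_0\lambda_{\min}t}$ for all small $\delta$, provided $t_0$ was chosen small enough. Apply Lemma~\ref{lem:moments} with fixed $\delta$ and $\kappa$, let $\sigma\to0$, and then let $\delta,\kappa\to0$. This yields
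\[
\limsup_{\sigma\to0}\Lambda(1+t_0)\le t_0\lambda_{\max},\qquad\limsup_{\sigma\to0}\Lambda(1-t_0)\le-t_0\lambda_{\min}.
\]
Since $\Lambda$ is convex and $\Lambda(1)=-\gamma\to0$, we have, uniformly in $0\le t\le t_0$,
\[
-\gamma+t(\lambda_{\min}-o(1))\le\Lambda(1+t)\le-\gamma+t(\lambda_{\max}+o(1)).
\]
So $\Lambda$ has one zero in $(1,1+t_0)$, where it changes sign from negative to positive, and this zero obeys the stated bounds. It equals $\alpha$, by \eqref{eq:Gk} on one side and Lemma~\ref{lem:converse} on the other.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:skew}}

We use two classical results.
\begin{itemize}
\item \emph{Krein and Rutman (1948).} Let $\mathcal I$ be a compact interval. If a compact operator on $C(\mathcal I)$ maps non-zero non-negative functions to strictly positive ones, then its spectral radius is an algebraically simple eigenvalue. It has a strictly positive eigenfunction and a probability eigenmeasure.
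\item \emph{Wiener--Ikehara (Korevaar, 2004, Chapter III).} Let $H$ be non-decreasing, and let $\int_1^\infty x^{-u}dH(x)$ converge for $\Re u>1$. If this integral minus $a/(u-1)$ extends continuously to $\Re u=1$, then $H(x)/x\to a$.
\end{itemize}

Since $F$ is increasing, Assumption~\ref{as:hyp} holds with $U(h)=\int_0^h(x-F(x))\,dx$, and the sinks are $z_\pm$. Assumption~\ref{as:nd} also holds. Theorem~\ref{thm:gap} gives the formula for $\alpha-1$. Its proof shows that $\Lambda(\alpha)=0$, and convexity gives $\Lambda<0$ on $(0,\alpha)$.

\emph{Step 1: the tail constants.} Let $\mathcal I$ be the closure of the range of $F$. For $\Re s>0$ and $x\in\mathcal I$, define
\[
T_s\psi(x)=\E\big[F'(x+\sigma\eps_0)^s\,\psi(F(x+\sigma\eps_0))\big],\qquad\psi^\pm_s(x)=\E\big[(\ell'(x+\sigma\eps_0))_\pm^s\big].
\]
Both are analytic in $s$. The operator $T_s$ is compact on $C(\mathcal I)$ by \eqref{eq:smooth} and the Arzel\`a--Ascoli theorem. For real $s$ it satisfies the Krein--Rutman hypothesis. Its spectral radius is $e^{\Lambda(s)}$, because $\E\,\Phi_{k+1}'(h)^s=F'(h)^s\,(T_s^k1)(F(h))$. Hence $\Lambda$ is analytic, and $\Lambda'(\alpha)>0$ by convexity. Let $\varphi$ and $\nu$ be the eigenfunction and probability eigenmeasure of $T_\alpha$, with $\nu(\varphi)=1$. Since $\nu=\nu T_\alpha$, the support of $\nu$ is $\mathcal I$.

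Put $x_t=F(h_{t-1})$. The pair $(x_t,S_t)$ is independent of $\eps_t$, and $S_{t+1}-1=F'(x_t+\sigma\eps_t)S_t$. All moments of $S_0$ of order below $\alpha$ are finite. By stationarity, for $0<\Re s<\alpha$,
\[
\E\big[S_0^s\,(\psi-T_s\psi)(x_0)\big]=\E\big[(S_0^s-(S_0-1)^s)\,\psi(x_0)\big]=:\rho_s(\psi).
\]
The functional $\rho_s$ is analytic on the wider strip $0<\Re s<\alpha+1$. Since $G^b=\ell'(x_0+\sigma\eps_0)S_0$,
\begin{equation}\label{eq:mellin}
\E\big[(G^b)_\pm^s\big]=\rho_s\big((1-T_s)^{-1}\psi_s^\pm\big),\qquad0<\Re s<\alpha .
\end{equation}

Suppose $T_{\alpha+it}\psi=\psi\ne0$. Then $|\psi|\le T_\alpha|\psi|$, and integration against $\nu$ forces equality. So $|\psi|>0$, and equality in the triangle inequality gives
\[
F'(h)^{it}\,\frac{\psi(F(h))}{|\psi(F(h))|}=\frac{\psi(x)}{|\psi(x)|}\qquad\text{for all }h\in\R,\ x\in\mathcal I .
\]
Hence $\psi/|\psi|$ is constant and $F'^{\,it}\equiv1$. As $F'$ is continuous and not constant, $t=0$. Thus the only possible singularity of \eqref{eq:mellin} on $\Re s=\alpha$ is at $s=\alpha$. Its principal part is $a_\pm/(\alpha-s)$, where
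\[
a_\pm=\rho_\alpha(\varphi)\,\nu(\psi_\alpha^\pm)/\Lambda'(\alpha),\qquad\rho_\alpha(\varphi)>0 .
\]
The contribution of $\{|G^b|\le1\}$ to \eqref{eq:mellin} is analytic for $\Re s>0$. So Wiener--Ikehara applies to $H_\pm(x)=\E[|G^b|^{\alpha+1};\,1<\pm G^b\le x]$ and gives $H_\pm(x)/x\to a_\pm$. Integrating $\Pp(\pm G^b>x)=\int_x^\infty y^{-\alpha-1}dH_\pm(y)$ by parts, we find $c_\pm=a_\pm/\alpha$. Their sum is positive because $\ell'\not\equiv0$, and
\begin{equation}\label{eq:theta}
\theta=\nu(\psi^+_\alpha-\psi^-_\alpha)\big/\nu(\psi^+_\alpha+\psi^-_\alpha).
\end{equation}

\emph{Step 2: $\nu$ tends to the uniform law on $[z_-,z_+]$.} Let $\nu_0$ be a weak limit point as $\sigma\to0$. Since $\alpha\to1$, it satisfies $\nu_0(\psi)=\nu_0(F'\cdot\psi\circ F)$. Its support is compact and equal to its image under $F$, so it lies in $[z_-,z_+]$. Also $\nu_0(\{z_\pm\})=F'(z_\pm)\,\nu_0(\{z_\pm\})$, so there are no atoms at the endpoints.

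Let $\omega=g_\sigma*\nu$. Then $0\le\omega\le\sigma^{-1}$ and $|\omega'|\le\sigma^{-2}$. The equation $\nu=\nu T_\alpha$ and a change of variables give
\[
\omega(y)=\int\omega(h)F'(h)^\alpha g_\sigma(y-F(h))\,dh=\E\big[F'(Y_1)^{\alpha-1}\omega(Y_1)\big].
\]
Here $Y_0=y$ and $Y_{t+1}=F^{-1}(Y_t-\sigma\eps_{t+1})$. This is the dual chain of Siegmund (1976). It is killed, and contributes zero, when the inverse is undefined.

Let $V\subset(z_-,z_+)$ be a compact interval with $z_0$ in its interior. The map $F^{-1}$ sends $V$ into its interior, attracts $V$ uniformly to $z_0$, and contracts near $z_0$. So there is $\varrho'>0$ with the following property. Two chains started in $V$ and driven by the same noise, with $\sigma|\eps_t|\le\varrho'$, remain in $V$ and are within $Ce^{-ck}$ of each other at time $k$.

Iterate the identity for $\omega$ over $k=\lceil1/\sigma\rceil$ steps. The weight $\prod_{t=1}^kF'(Y_t)^{\alpha-1}$ is at most $L^{k(\alpha-1)}\le2$. It equals $1+O(k(\alpha-1))$ on paths in $V$. Therefore
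\[
\osc_V\omega\le C\sigma^{-2}\big(e^{-c/\sigma}+(\alpha-1)+\Pp(\sigma|\eps_1|>\varrho')\big).
\]
This tends to zero, because $\alpha-1$ is exponentially small. Since $\omega(y)\,dy\to\nu_0$ weakly along the subsequence, $\nu_0$ is a multiple of Lebesgue measure on the interior of every such $V$. So it is the uniform law.

Finally, $\psi^\pm_\alpha\to(\ell')_\pm$ uniformly on $\mathcal I$, and \eqref{eq:theta} gives the limit of $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}

Let $\hat z$ be the sink nearest to $h_0$, and put
\[
Z=\nabla\ell(\hat z)^\top(I_n-DF(\hat z))^{-1}\partial_wF(\hat z).
\]
By the implicit function theorem, $Z=\nabla_w[\ell(z_i(w))]$ on $\{\hat z=z_i(w)\}$. Hence $\E Z=v_\sigma(w)$.

\begin{lemma}\label{lem:split}
There are $c>0$ and a decomposition $G=Z+R+R'$ such that, uniformly on $\cW$ as $\sigma\to0$,
\[
|Z|\le C,\qquad\E|R|\to0,\qquad\Pp(|R'|>\sigma)\le\exp\big(-e^{2c/\sigma^2}\big),
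\]
and $h_0-\hat z\to0$ in probability.
\end{lemma}

\begin{proof}
By compactness it suffices to work near one point of $\cW$, with fixed neighbourhoods $B_z$. For nearby weights, every fixed point lies in some $B_z$, and the sinks are exactly the continuations of the original ones. So $Z$ is bounded. We take the $B_z$ small enough that, on each component of $B$, the nearest sink is the one in that component.

Let $K=\lfloor e^{a/\sigma^2}\rfloor$, where $a>0$ is small, and put $R'=\sum_{k>K}G_k$. By \eqref{eq:Gk} and \eqref{eq:mhalf}, $\E|R'|^{1/2}\le C\sigma^{-C}e^{-K/C}$. Markov's inequality gives the bound on $R'$ for any $c<a/2$.

Let $\Omega$ be the event that $h_{-K-1}\in B$ and none of $\eps_{-K},\dots,\eps_0$ is large. Its complement is a union of $K+2$ events. By \eqref{eq:occ}, each has probability at most $e^{-c_1/\sigma^2}$, where $c_1$ does not depend on $a$. We claim that, for each such event $E$ and each $k\le K$,
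\begin{equation}\label{eq:bad}
\E[|G_k|;E]\le C(K/\sigma)^Ce^{-c_1/(2\sigma^2)} .
\end{equation}
We use \eqref{eq:weights} and \eqref{eq:m1}, and distinguish three cases.
\begin{itemize}
\item If $E=\{\eps_0\text{ is large}\}$, use independence and apply Cauchy--Schwarz to the first factor of \eqref{eq:weights}.
\item If $E\in\cF_{-\max(k,1)}$, condition on that $\sigma$-field and apply Cauchy--Schwarz to the last factor.
\item Otherwise $E=\{\eps_{-j}\text{ is large}\}$ with $1\le j<k$. Write $\|J_k\|\le\|J_j\|\,\|A_{-j-1}\cdots A_{-k}\|$ and condition successively on $\cF_{-j}$, $\cF_{-j-1}$ and $\cF_{-k}$. This gives the bound $C\,m_j(1)\,p\,m_{k-j}(1)$.
\end{itemize}
This proves \eqref{eq:bad}. Summing over $E$ and $k$ shows that $\E[|R|;\Omega^c]\to0$ if $a$ is small enough.

On $\Omega$, the states $h_{-K-1},\dots,h_0$ all lie in the neighbourhood of $\hat z$, where $F$ contracts by some factor $\mu<1$. So $|G_k|\le C\mu^k$ for $k\le K$, and
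\[
|h_{-j}-\hat z|\le C\mu^{K+1-j}+C\sigma\sum_{i\ge0}\mu^i|\eps_{-j-i}|,\qquad0\le j\le K+1 .
\]
For fixed $j$, the right side tends to zero in probability and does not depend on $w$. By uniform continuity, for each fixed $k$,
\[
\E\big[\,|G_k-\nabla\ell(\hat z)^\top DF(\hat z)^k\partial_wF(\hat z)|\,;\,\Omega\big]\to0
\]
uniformly in $w$. These terms are bounded by $C\mu^k$, so summing them gives $\E[|R|;\Omega]\to0$. The case $j=0$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
The formula for $f$ follows from $h_0-\hat z\to0$ and the uniform Gaussian tails of $h_0$.

Decompose each $G^{(j,i)}$ with $j<\min(T/\eta,k_*)$ as in Lemma~\ref{lem:split}. The terms $\eta(M^{-1}\sum_iZ^{(j,i)}-v_\sigma(w_j))$ are martingale differences bounded by $C\eta$. By Doob's inequality, the maximum of their partial sums is $O(\sqrt\eta)$ in $L^2$. The total modulus of the terms $\eta R^{(j,i)}/M$ has mean at most $(T+1)\sup_\cW\E|R|\to0$. By \eqref{eq:range}, the probability that some $|R'^{(j,i)}|$ exceeds $\sigma$ is at most
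\[
(T+1)\exp\big(e^{c/\sigma^2}-e^{2c/\sigma^2}\big)\to0 .
\]
Outside that event, these terms contribute at most $(T+1)\sigma$. No independence between the $M$ passes was used.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cure}}

(i) The terms $\pm R$ and $\pm R'$ are negligible, exactly as above. The remaining noise $\pm(Z-\nabla f)$ has conditional mean zero. It is bounded by $e^{C_1/\sigma^2}$ for some $C_1$, by Lemma~\ref{lem:grad}. Doob's inequality bounds its contribution in $L^2$ by a constant times $\sqrt\eta\,e^{C_1/\sigma^2}$. This vanishes if $\eta\le e^{-3C_1/\sigma^2}$.

(ii) Choose $\tau=e^{C_2/\sigma^2}$ so that $\Delta_k\le e^{-k/\tau}$ on $\cW$, and put $s=1+1/(2\tau\log L)$. By Lemma~\ref{lem:coop},
\[
m_k(s)\le L^{(s-1)k}m_k(1)\le C\sigma^{-1}e^{-k/(2\tau)} .
\]
By \eqref{eq:Gk} and Minkowski's inequality, $\|G\|_{L^s}\le C\tau/\sigma$. Since $\E G=\nabla f$, the errors $X_j=\eta(M^{-1}\sum_iG^{(j,i)}-\nabla f(w_j))\mathbf 1\{j<k_*\}$ are martingale differences. For $1\le s\le2$, such sequences satisfy $\E|\sum_jX_j|^s\le2\sum_j\E|X_j|^s$ (von Bahr and Esseen, 1965). Doob's maximal inequality now gives, for $0<\delta<1$,
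\[
\Pp\Big(\max_{k\le T/\eta}\Big|\sum_{j<k}X_j\Big|>\delta\Big)\le CT\delta^{-2}\eta^{s-1}(\tau/\sigma)^2 .
\]
This tends to zero if $\log(1/\eta)\ge\tau^2$. \qed

\subsection{Proof of Corollary~\ref{cor:climb}}

The local extreme values of $\tanh(2h)-h$ are $\pm0.266\ldots$. So on $\cW=[-1/4,1/4]$ there are three hyperbolic fixed points, and Assumption~\ref{as:hyp} holds. The sinks satisfy $z_-(b)<0<z_+(b)$, $z_\pm'>0$ and $z_-(b)=-z_+(-b)$.

\emph{Step 1: the favoured state.} Start \eqref{eq:net} at $0$, and let $Y_b(\eps)$ be the state after $k$ steps, where $\eps\in\R^k$. By symmetry, $\{Y_0\ge0\}$ has Gaussian measure at least $1/2$. Let $b>0$. If $|\eps'-\eps|\le b/\sigma$, then $\sigma\eps'_t+b\ge\sigma\eps_t$ for every $t$, so $Y_b(\eps')\ge Y_0(\eps)$.

The Gaussian isoperimetric inequality (Borell, 1975) implies that the $r$-neighbourhood of a set of measure at least $1/2$ has measure at least $1-e^{-r^2/2}$. Letting $k\to\infty$, we get $\Pp(h_0<0)\le e^{-b^2/(2\sigma^2)}$. Together with Lemma~\ref{lem:split}, this shows that $\pi_+\to1$ uniformly on $[\delta,1/4]$ for each $\delta>0$. By symmetry, $\pi_-\to1$ on $[-1/4,-\delta]$. In particular, $f(b_0)\to(z_+(b_0)-y)^2$.

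\emph{Step 2: SGD moves to $b=0$.} We have
\[
v_\sigma(b)=2\sum_\pm\pi_\pm(b)\,(z_\pm(b)-y)\,z'_\pm(b).
\]
So there is $c_1>0$, independent of $\delta$, such that for small $\sigma$ we have $v_\sigma\ge c_1$ on $[\delta,1/4]$ and $v_\sigma\le-c_1$ on $[-1/4,-\delta]$.

By Theorem~\ref{thm:bias}, the following holds with probability tending to one, up to time $T_2$ or the exit from $\cW$. Single steps have size $o(1)$. Over any $k$ consecutive steps taken from $\{\delta\le|b|\le1/4\}$, the value $|b_j|$ falls by at least $c_1\eta k-o(1)$. For small $\delta$, the iterates therefore never leave $\cW$. They enter $[-\delta,\delta]$ before time $T_0=1+b_0/c_1$, and then stay in $[-2\delta,2\delta]$. Hence $\max_{T_0\le j\eta\le T_2}|b_j|\to0$ in probability.

\emph{Step 3: the loss there.} Put $q_j=\pi_+(b_j)-\pi_-(b_j)$. Uniformly for $T_1\le j\eta\le T_2$, in probability,
\[
v_\sigma(b_j)=2z_+'(0)(zq_j-y)+o(1),\qquad f(b_j)=z^2-2yzq_j+y^2+o(1).
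\]
The displacement over this time interval tends to zero. By Theorem~\ref{thm:bias}, so does the time average of $v_\sigma(b_j)$. Thus the average of $q_j$ tends to $y/z$, and the average of $f(b_j)$ tends to $z^2-y^2$. \qed

\end{document}
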